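# If Any Estimator Is Nearly Minimax for All Convex Classes with a Given Symmetry, Then Thresholding Is

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a closed group of orthogonal transformations of $\mathbf R^n$ containing $-I$, and consider estimation in Gaussian white noise with squared error loss. Suppose that a single estimator comes within a factor $\Lambda$ of the minimax risk (plus one noise variance) on every compact convex $G$-invariant class. Put $L=(C\Lambda\log en)^C$, with $C$ an absolute constant.

If $G$ is finite, we prove that soft thresholding in one orthonormal basis achieves the factor $L$. The basis splits into at most $L$ bands, and the projection of every class on every band is unconditional with constant 16. For general $G$ the same holds with matrices in place of coefficients and thresholding of singular values. The proof uses the classification of finite simple groups.

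We also determine the best $\Lambda$, up to powers and logarithms, by how well $G$ can align two independent noise vectors. Finally, we attach to each $G$ a convex penalized estimator that achieves the factor $\Lambda^2$, up to logarithms of the dimension and the radius, on all compact star-shaped invariant classes.

**Key Words.** Unconditional basis. Minimax decision theory. Adaptation. Thresholding. Compact groups. Sidon sets.

## 1 Introduction

Donoho [5] explained the success of thresholding by symmetry. A class with an unconditional basis is invariant under sign changes of the coefficients. Consequently one rule, soft thresholding, is minimax to within a logarithm on all such classes at once. The statistician has to know the symmetry but not the class.

Sign changes form only one of many groups. Signals can be translated, graphs relabeled, matrices and tensors rotated. It is natural to expect that other groups come with universal estimators of their own, perhaps quite unlike thresholding.

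We show that, up to a fixed power and logarithmic factors, they do not. If a finite group admits a universal estimator for its convex invariant classes, then there is an orthonormal basis in which all those classes are unconditional, band by band. Thresholding in that basis is universal too. Thus the hypothesis of [5], in a bandwise form, is also *necessary*. Continuous groups add one further mechanism, thresholding of singular values.

The geometric reason is as follows. A universal estimator must cope with signals that look like noise. This forces the orbits of the group to have entropy nearly proportional to the dimension, in every invariant subspace. A linear group can be so large only because of a large abelian normal subgroup or a large supply of commuting simple factors. Each of these provides independent sign changes or independent rotations.

## 2 Symmetric Classes in Sequence Space

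We observe $y=\theta+z$, where $\theta\in\mathbf R^n$ and $z$ is standard Gaussian. Other noise levels follow by scaling. Write $|\cdot|$ for the Euclidean norm, and
$$R(\hat\theta,\theta)=\mathbf E|\hat\theta(y)-\theta|^2,\qquad R^*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}R(\hat\theta,\theta).$$
Throughout, $\ell=\log(en)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

The group $G\subset O(n)$ is always closed and contains $-I$. A *$G$-class* is a nonempty compact convex $G$-invariant set.

**Definition 1** *The price of universality $\Lambda(G)$ is the infimum of the numbers $\Lambda$ for which some estimator satisfies*
$$\sup_{\theta\in\Theta}R(\hat\theta,\theta)\le\Lambda\,(1+R^*(\Theta))\quad\text{for every $G$-class }\Theta. \tag{1}$$

For the group of sign changes, the $G$-classes are the compact convex orthosymmetric sets. A hyperrectangle $\Theta(\tau)=\{\theta:|\theta_i|\le\tau_i\}$ satisfies [8]
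$$R^*(\Theta(\tau))\gtrsim\sum_i\min(\tau_i^2,1), \tag{2}$$
and the oracle inequality of [7] then gives $\Lambda(G)\lesssim\ell$.

A second example will recur. Let $n=2^J$, and let $G_{\rm dyad}$ be generated by $-I$ and the permutations that exchange the two halves of a dyadic interval. Its classes consist of signals whose features may be moved about at all scales.

## 3 Alignment of Noise

Define the $G$-invariant norm
$$\|\theta\|_G=\mathbf E\max_{g\in G}\langle g\theta,z\rangle .$$
It satisfies $\sqrt{2/\pi}\,|\theta|\le\|\theta\|_G\le\sqrt n\,|\theta|$. Let $z_V$ denote a standard Gaussian vector in a subspace $V$, and put
$$a(G)=\sup_V\frac{\dim V}{\mathbf E\|z_V\|_G},$$
the supremum being over nonzero invariant subspaces. Then $a(G)\ge1$. Roughly, $1/a(G)$ is the correlation that $G$ can produce between two independent noise vectors, in the least favorable invariant subspace. For sign changes, $a(G)=\pi/2$.

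**Lemma 2** $a(G)\le6\Lambda(G)$.

**Proof.** Let $\tilde x$ be the point of $K=\operatorname{conv}(G\theta)$ nearest to the data. If the true mean is $x\in K$, then $|\tilde x-x|^2\le\langle z,\tilde x-x\rangle$. Hence $R^*(K)\le\|\theta\|_G$. An estimator satisfying (1) therefore has $R(\hat\theta,\theta)\le\Lambda(1+\|\theta\|_G)$ for all $\theta$.

Under the prior $\theta\sim z_V$ the Bayes risk is $\frac12\dim V$. So $\frac12\dim V\le\Lambda(1+\mathbf E\|z_V\|_G)$. Since $\mathbf E\|z_V\|_G\ge2/\pi$, the lemma follows. ■

Alignment requires entropy. Let $V$ be invariant, of dimension $m$. For $X\subset O(V)$, let $\mathcal N(X,\delta)$ be the least $N$ such that every set $Xx$, $|x|=1$, has a $\delta$-net of at most $N$ unit vectors. Then
$$\mathcal N(XY,\delta+\delta')\le\mathcal N(X,\delta)\,\mathcal N(Y,\delta'). \tag{3}$$
Put $h(V)=\log\mathcal N(G|_V,1/m)$. The usual bound for a maximum of Gaussians gives
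$$m/a(G)\le\mathbf E\|z_V\|_G\le\sqrt{2m\,h(V)}+1. \tag{4}$$

## 4 Unconditionality in Bands

An *array system* on a subspace $E$ is a linear isometry of $E$ onto a sum of matrix spaces $\bigoplus_j\mathbf R^{p_j\times q_j}$, with $q_j\le p_j$ and the Frobenius norm. We write $\theta_j$ for the $j$-th array of the projection of $\theta$ on $E$. The system is *scalar* if all arrays are $1\times1$. A scalar system is simply an orthonormal basis. A *band* is a set of indices $j$.

**Definition 3** *A band $B$ is free if, for all $p_j\times p_j$ matrices $T_j$ of operator norm at most 1, there is $M\in16\operatorname{conv}(G)$ with*
$$(M\theta)_j=T_j\theta_j\qquad(\theta\in\mathbf R^n,\ j\in B).$$
*We write $u(G)$ for the least number of free bands into which an array system on $\mathbf R^n$ can be partitioned.*

Let $P_B$ be the projection on a free band and let $\Theta$ be a $G$-class. Then the multipliers $(T_j)$ map $P_B\Theta$ into $16P_B\Theta$. In the scalar case, this says that the band is an unconditional basis for $P_B\Theta$.

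A single scalar coordinate is always free, since $\pm I\in G$. For $G_{\rm dyad}$, each resolution level of the Haar basis is free, so $u(G_{\rm dyad})\le J+1$.

The *threshold rule* of an array system replaces each singular value $\sigma$ of $y_j$ by $(\sigma-\lambda_j)_+$, where $\lambda_j=2\sqrt{p_j}+3\sqrt\ell$. In the scalar case this is soft thresholding. If $\sigma_{ji}$ are the singular values of $\theta_j$, put
$$e(\theta)=\sum_j\sum_i\min(\sigma_{ji}^2,p_j).$$
The threshold rule satisfies
$$R(\hat\theta,\theta)\lesssim1+\ell\,e(\theta). \tag{5}$$
Indeed, when $\|z_j\|_{\rm op}\le\lambda_j$, the squared error in array $j$ is at most $C\sum_i\min(\sigma_{ji}^2,\lambda_j^2)$ [11, Theorem 1]. This condition holds for all $j$ outside an event of probability at most $n^{-3}$. On that event, use $|\hat\theta-y|^2\lesssim n\ell$ and Cauchy–Schwarz.

## 5 Main Result

**Theorem 4** *Let $G\subset O(n)$ be a closed group containing $-I$.*

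*(i) If an array system on $\mathbf R^n$ is partitioned into $u$ free bands, its threshold rule satisfies (1) with $\Lambda=Cu\ell^3$.*

*(ii) There is an array system on $\mathbf R^n$ partitioned into at most $(2a(G)\ell)^C$ free bands. It can be chosen scalar if the identity component of $G$ is abelian, in particular if $G$ is finite.*

Together with Lemma 2, this gives
$$\tfrac16a(G)\le\Lambda(G)\le C\ell^3u(G),\qquad u(G)\le(2a(G)\ell)^C .$$
So along any sequence of groups, if one of $\Lambda,a,u$ is bounded by a power of $\log n$, all three are. The same is true of the bound $n^{o(1)}$.

For finite groups we obtain the converse to [5]. Given an orthonormal basis, let $e^*(\Theta)=\sup_{\Theta}\sum_i\min(\theta_i^2,1)$. Up to a constant, this is the measure of diagonal recovery and quantized compression used there.

**Corollary 5** *Let $G$ be finite, and suppose some estimator satisfies (1). Put $L=(C\Lambda\ell)^C$. There is an orthonormal basis, partitioned into at most $L$ bands, such that for every $G$-class $\Theta$:*

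*(a) the projection of $\Theta$ on each band is unconditional with constant 16;*

*(b) soft thresholding has risk at most $L(1+R^*(\Theta))$ on $\Theta$;*

*(c) $e^*(\Theta)\le L\,(1+e^*(U\Theta))$ for every orthogonal $U$.*

Section 6 proves part (i) and deduces the corollary from the theorem. Sections 7 and 8 prove part (ii).

## 6 Optimality among All Procedures

Freeness gives information about projections of a class. Discarded coordinates may help in estimating the retained ones, so we must compare $R^*(P\Theta)$ with $R^*(\Theta)$. We begin with a standard entropy bound (compare [16, 24]). A set is *star-shaped* if it is closed under multiplication by numbers in $[0,1]$.

**Lemma 6** *Let $\Theta$ be star-shaped and contained in the ball of radius $\rho$ about 0. Put $R=1+R^*(\Theta)$. Then $\Theta$ is covered by $\exp(CR\log(2+\rho))$ balls of radius $4\sqrt R$.*

**Proof.** Let $t\ge t_0=4\sqrt R$. Take $N\ge2$ points of $\Theta$, pairwise at least $t$ apart, in a ball of radius $2t$. After multiplication by $t_0/t$ they remain in $\Theta$. Fano's inequality gives
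$$R\ge\frac{t_0^2}4\Big(1-\frac{2t_0^2+\log2}{\log N}\Big),$$
so $\log N\lesssim R$. Thus the part of $\Theta$ in any ball of radius $2t$ is covered by $e^{CR}$ balls of radius $t$. Iterate over the radii $2^kt_0$. ■

**Lemma 7** *If $\Theta=-\Theta$ is compact and convex, and $P$ is an orthogonal projection, then $R^*(P\Theta)\lesssim\ell\,(1+R^*(\Theta))$.*

**Proof.** Put $R=1+R^*(\Theta)$. John's theorem gives an ellipsoid with $\mathcal E\subset\Theta\subset\sqrt n\,\mathcal E$. Let $E$ be the span of its semi-axes of length at least $\sqrt n$, and let $\Pi$ be the projection on $E$. Since $\Theta$ contains a cube $[-1,1]^{\dim E}$, (2) gives $\dim E\lesssim R$.

By comparison of volumes, $\Pi\Theta$ is covered by $(3\sqrt n)^{\dim E}$ translates of $\mathcal E\cap E$. Suppose $x,x'\in\Theta$ project into the same translate. Then $\Pi(x-x')\in2\Theta$. Hence $(I-\Pi)(x-x')$ lies in $4\Theta$, and its norm is at most $2n$.

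Now apply Lemma 6 to $\{x\in\Theta:|x|\le n\}$. We find that $\Theta$ lies within distance $C\sqrt R$ of a union of $N\le e^{CR\ell}$ translates of $E$. The same holds for $P\Theta$ and $PE$. Least squares over this union has risk at most $C(R+\dim E+\log N)\lesssim R\ell$. ■

**Proof of Theorem 4(i).** Let $\Theta$ be a $G$-class, $\theta\in\Theta$, and $B$ a free band. For $j\in B$, write the singular value decomposition as $\theta_j=\sum_i\sigma_{ji}x_{ji}v_{ji}^T$.

Let $\xi_j$ be $p_j\times q_j$ matrices of independent random signs, with columns $\xi_{ji}$. For a suitable absolute $C_1$, with probability greater than $1/2$ we have $\|\xi_j\|_{\rm op}\le C_1\sqrt{p_j\ell}$ for all $j$. Put
$$\tau_{ji}=\frac{\min(\sigma_{ji},\sqrt{p_j})}{16C_1\sqrt{p_j\ell}}\le 1,\qquad T_j=\sum_{i:\,\sigma_{ji}>0}\frac{\tau_{ji}}{\sigma_{ji}}\,\xi_{ji}x_{ji}^T .$$
On this event $\|T_j\|_{\rm op}\le1/16$. So $P_B\Theta$ contains the point with arrays $T_j\theta_j=\sum_i\tau_{ji}\xi_{ji}v_{ji}^T$. Thus $P_B\Theta$ contains more than half the vertices of a hyperrectangle in which the half-side $\tau_{ji}$ occurs $p_j$ times.

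A family of sign vectors shatters at least as many sets of coordinates as it has members [18]. Hence some set and its complement are both shattered. One of the two carries at least half of $\sum p_j\tau_{ji}^2$. By convexity, the projection of $\Theta$ on those coordinates contains a full hyperrectangle. Now (2) and Lemma 7 give
$$\sum_{j\in B}\sum_ip_j\tau_{ji}^2\lesssim\ell\,(1+R^*(\Theta)).$$
Summing over bands,
$$e(\theta)\lesssim u\ell^2(1+R^*(\Theta)). \tag{6}$$
Combine this with (5). ■

Parts (a) and (b) of Corollary 5 follow from Lemma 2 and Theorem 4. For (c), we use orthogonal invariance of the noise, as in [5]. By (5), $R^*(\Theta)=R^*(U\Theta)\lesssim1+\ell\,e^*(U\Theta)$. Insert this in (6).

## 7 Where the Entropy of a Group Comes From

Fix an invariant subspace $V$ of dimension $m\ge2$, and identify $G$ with its image in $O(V)$.

Call a subgroup $Q$ a *component* if it is either compact and connected with simple Lie algebra, or finite and perfect with $Q/Z(Q)$ simple. We attach the following data to a component.

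- $V_Q$ is the orthogonal complement of its fixed vectors, and $m_Q=\dim V_Q$.
- $d_Q\ge2$ is the least dimension of a nontrivial irreducible complex representation of $Q$.
- Its *weight* $w_Q$ is $\min(\dim Q,m_Q)$ in the connected case and $\log|Q/Z(Q)|$ in the finite case.

We need three known facts. The first rests on the classification of finite simple groups.

**(F1)** A nonabelian finite simple group $T$ is generated by two elements [1], so $|\operatorname{Aut}T|\le|T|^2$. If $T$ is not alternating and has a nontrivial complex projective representation of dimension $d$, then $\log|T|\lesssim\log^2(2d)$ [12].

**(F2)** If $Q$ is finite and $Q/Z(Q)=A_k$ with $k$ large, then the only nontrivial irreducible complex representation of $Q$ of dimension below $ck^2$ is the standard $(k-1)$-dimensional representation of $A_k$ [21, 22].

**(F3)** For $SU(k)$, $\mathrm{Spin}(k)$ and $Sp(k)$ with $k$ large, let $U$ be the vector representation. A nontrivial irreducible complex representation of dimension below $ck^3$ is either $U$ or $U^*$, or a constituent of $(U\oplus U^*)^{\otimes2}$ of dimension at least $ck^2$. This follows from Weyl's dimension formula; see [13, Theorem 5.1] for the list.

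By (F1) and (F2), finite components have $w_Q\lesssim\ell d_Q$. Connected ones have $\dim Q\le d_Q^2$. So always
$$w_Q\lesssim\ell\min(m_Q,d_Q^2). \tag{7}$$

Suppose $Q_1,Q_2,\dots$ are pairwise commuting components. Write $V_i,m_i,d_i,w_i$ for their data and $P_i$ for the projection on $V_i$. The $P_i$ commute. Each irreducible constituent of $V\otimes\mathbf C$ under $\prod Q_i$ is a tensor product with at most $\log_2m$ nontrivial factors. Therefore
$$\sum_iP_i\le(\log_2m)\,I,\qquad \operatorname{tr}P_iP_j\ge d_id_j\quad\text{if } i\ne j,\ P_iP_j\ne0. \tag{8}$$
In particular there are at most $m\log_2m$ such components.

A set $\Delta$ of characters of an abelian group is *dissociated* if it satisfies no nontrivial relation $\prod\chi^{\epsilon_\chi}=1$ with $\epsilon_\chi\in\{0,\pm1\}$.

**Lemma 8** *There exist a closed abelian normal subgroup $A\subset G$, a dissociated set $\Delta$ of characters of $A$ occurring in $V\otimes\mathbf C$, and pairwise commuting components $Q_i\subset G$, permuted by conjugation, such that*
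$$h(V)\lesssim\ell^2\Big(|\Delta|+\sum_iw_i\Big).$$
*If the identity component of $G$ is abelian, all the $Q_i$ are finite.*

**Proof.** We descend through normal subgroups $G_1\supset G_2\supset G_3\supset G_4\supset A$ of $G$.

*The connected components.* Let $S=S_1\cdots S_k$ be the semisimple part of the identity component, written as a product of simple factors. These factors are commuting components, permuted by $G$. Let $G_1$ be the centralizer of $S$. Its identity component is a torus. The quotient $G/SG_1$ embeds in the outer automorphism group of the Lie algebra of $S$, so
$$[G:SG_1]\le6^kk!.$$

Each coroot of $S_i$ acts on $V\otimes\mathbf C$ with integer eigenvalues of modulus below $m$. Every element of $S_i$ lies in a maximal torus, so it is the exponential of a Lie algebra element of operator norm at most $2\pi m^2$. The exponential is 1-Lipschitz on skew matrices. Also, each orbit of $S_i$ lies in an affine space of dimension $m_i$. These two observations give, for $\delta\le1$,
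$$\log\mathcal N(S_i,\delta)\le w_i\log(Cm^2/\delta). \tag{9}$$

*The abelian subgroup.* Let $A$ be maximal among the abelian normal subgroups of $G$ that lie in $G_1$ and contain its identity component. Then $A$ is closed and $G_1/A$ is finite.

Let $\Gamma$ be the set of characters of $A$ in $V\otimes\mathbf C$, with eigenspaces $V_\chi$. Let $\Delta\subset\Gamma$ be a maximal dissociated set, and $r=|\Delta|$. Each member of $\Gamma$ is a product of members of $\Delta$ with exponents $0,\pm1$. So $\Delta$ separates the points of $A$. Moreover, two elements whose values on $\Delta$ agree to within $\delta/m$ are within $\delta$ in operator norm. Hence
$$\log\mathcal N(A,\delta)\le r\log(Cm/\delta). \tag{10}$$

Let $G_2$ be the centralizer of $A$ in $G_1$. The group $G$ permutes $\Gamma$, and an element fixing $\Delta$ pointwise centralizes $A$. Thus
$$[G_1:G_2]\le m^r.$$

*The next abelian layer.* Let $N$ be maximal among the normal subgroups of $G$ with $A\subset N\subset G_2$ and $N/A$ abelian. The center of $N$ is $A$, by maximality of $A$. Let $G_3$ be the kernel of the action of $G_2$ on $N/A$, and let $G_4$ be the centralizer of $N$ in $G_2$. Then $N\subset G_3$ and $N\cap G_4=A$.

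For $x\in G_3$ and $\chi\in\Delta$, put
$$\psi_{x,\chi}(v)=\chi(vxv^{-1}x^{-1}),\qquad v\in N.$$
These commutators lie in $A$, which is central in $G_2$. So $\psi_{x,\chi}$ is a character of $N$, and $x\mapsto\psi_{x,\chi}$ is a homomorphism. Its kernel $K_\chi$ is normal in $G_2$.

The operator $x|_{V_\chi}$ is an eigenvector for the conjugation action of $N$ on $\operatorname{End}(V_\chi)$, with character $\psi_{x,\chi}$. At most $m^2$ characters can occur, so $[G_3:K_\chi]\le m^2$. Since $\bigcap_\chi K_\chi=G_4$,
$$[G_3:G_4]\le m^{2r}.$$
It also follows that $N/A$ embeds in $\prod_\chi G_3/K_\chi$, compatibly with the action of $G_2$. A group of order at most $m^2$ has at most $\exp(C\ell^2)$ automorphisms. Therefore
$$[G_2:G_3]\le\exp(Cr\ell^2).$$

*The finite components.* Suppose $B/A\subset G_4/A$ is abelian and normal in $G/A$. Then $NB/A$ is abelian, so $B\subset N\cap G_4=A$. Hence $G_4/A$ has trivial solvable radical. Its socle is therefore a product $T_1\times\dots\times T_s$ of nonabelian simple groups, and has trivial centralizer. By (F1),
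$$[G_4:A]\le s!\prod_i|T_i|^2.$$

Let $Q_i$ be the commutator subgroup of the preimage of $T_i$. In that preimage, $A$ is central and of finite index. So $Q_i$ is finite by Schur's theorem. It is perfect, and $Q_i/Z(Q_i)=T_i$. For $i\ne j$, taking the commutator with an element of $Q_j$ defines a homomorphism $Q_i\to A$, which must be trivial. So the $Q_i$ commute with each other. They also commute with $S$, and $G$ permutes them. Our family of components consists of these groups together with $S_1,\dots,S_k$.

Finally, $G$ is a union of at most $[G:SG_1][G_1:A]$ translates of $S_1\cdots S_kA$. Apply (3), (9) and (10) with $\delta=1/(m(k+1))$. Since $k+s\le m\log_2m$ and all weights are at least 1, the factorials contribute at most $C\ell\sum w_i$. ■

## 8 Construction of the Bands

We now turn each source of entropy in Lemma 8 into free bands.

**Lemma 9** *Let $b\ge1$, and suppose $|\Delta|\ge m/b$. Then some $G$-invariant subspace $E\subset V$, with $\dim E\ge m/(2b)$, has an orthonormal basis partitioned into at most $Cb^2\ell$ free bands.*

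**Proof.** We first recall the Riesz product argument. Let $\Delta'$ be a dissociated set of characters of $A$, and let $c_\chi\in[-1,1]$. We claim that there is a real measure $\nu$ on $A$ with
$$\|\nu\|\le16,\qquad\int\chi\,d\nu=c_\chi\quad(\chi\in\Delta'). \tag{11}$$
Put $c'_\chi=c_\chi/2$ if $\chi$ is real, and $c'_\chi=c_\chi$ otherwise. By dissociation, $\prod(1+\frac14c'_\chi\operatorname{Re}\chi)$ is the density of a probability measure $\mu$.

Expand the product in $\int\chi\,d\mu$. The terms of degree at most one give $c_\chi/8$. All integrals $\int\chi\prod_{\chi'\in D}\operatorname{Re}\chi'$, $D\subset\Delta'$, against Haar measure are nonnegative. So the remaining terms have a real sum, of modulus at most
$$\frac1{16}\int\chi\prod_{\chi'\in\Delta'}(1+\operatorname{Re}\chi')\le\frac1{16}.$$
Thus $8\mu$ interpolates with error at most $1/2$. Repeating the construction on the errors proves (11).

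The group generated by $G$ and complex conjugation permutes $\Gamma$ and preserves multiplicities. For an orbit $O$, let $m_O=\sum_{\chi\in O}\dim V_\chi$. Retain $O$ if $|\Delta\cap O|\ge m_O/(2b)$. The retained orbits contain at least $m/(2b)$ members of $\Delta$. Their eigenspaces therefore span the complexification of an invariant subspace $E$ of at least that dimension.

In a retained orbit, each multiplicity is at most $2b$, and $\Delta$ has relative density at least $1/(2b)$. A random translate of $\Delta$ thus contains any given retained character with probability at least $1/(2b)$. So some $Cb\ell$ translates cover all retained characters. Each translate is dissociated.

Assign each retained pair $\{\chi,\bar\chi\}$ to one translate meeting it. Choose an orthonormal basis of the real space $(V_\chi+V_{\bar\chi})\cap V$, which has dimension at most $4b$. Form a band from the $\alpha$-th basis vectors of all pairs assigned to one translate.

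With $\nu$ as in (11), the operator $\int_Ag\,d\nu(g)$ lies in $16\operatorname{conv}(G)$. It acts on each of these spaces as the scalar $c_\chi$, and preserves its orthogonal complement. So the band is free. ■

**Lemma 10** *Let $Q$ be a component and $\beta\ge1$. Let $W\subset V_Q$ be $Q$-invariant, with $\dim W\le\beta w_Q$. Then $W$ has an array system partitioned into at most $(2\beta\ell)^C$ bands, each free with operators $M\in8\operatorname{conv}(\pm Q)$. The system is scalar if $Q$ is finite.*

**Proof.** If $\dim W\le(2\beta\ell)^C$, use bands of one vector each. This covers the exceptional Lie groups and, by (F1), the non-alternating finite groups. It also covers the alternating and classical groups with parameter $k\le C\beta\ell$. So let $k>C\beta\ell$, with $C$ large. Note that $\log k\lesssim\ell$.

Split $\{1,\dots,k\}$ recursively into intervals $I=I_1\cup I_2$, with $|I_1|-|I_2|\in\{0,1\}$, down to singletons. There are $O(\ell)$ levels.

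*Alternating groups.* Here $\dim W\le\beta k\log k<ck^2$. By (F2), $W$ is a sum of $O(\beta\ell)$ copies of $\mathbf R^k_0$, the space of vectors with sum zero. We treat each copy separately.

Use the Haar basis $(h_I)$ of the splitting, with one band per level. For multipliers $|c_I|\le1$ at one level, put $M=\sum c_Ih_Ih_I^T$. This matrix is symmetric, with zero row sums. Its absolute row sums are at most $\max_I\|h_I\|_\infty\|h_I\|_1\le2$. Adding the same nonnegative diagonal matrix to its entrywise positive and negative parts makes both doubly stochastic. By Birkhoff's theorem, $M$ is a difference of two averages of permutation matrices.

It remains to dispose of odd permutations. The group $A_4$ acts absolutely irreducibly on $\mathbf R^4_0$. Fourier inversion on $A_4$ therefore expresses the transposition $(12)$ on $\mathbf R^k$ as a real combination of elements of $A_4$. By Plancherel, the absolute values of the coefficients sum to at most $\sqrt{10}$. Hence $M\in8\operatorname{conv}(\pm A_k)$.

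*Classical groups.* Here $\dim W\lesssim\beta k^2$, so (F3) applies. The group $SO(k)$ acts on $W$ through $Q$. Indeed, it is a subgroup of $SU(k)$ and of $Sp(k)$, and the listed representations of $\mathrm{Spin}(k)$ factor through it. Under $SO(k)$, the space $W$ is an orthogonal sum of

- $O(\beta k)$ copies of $\mathbf R^k$, and
- $O(\beta)$ copies of $\mathbf R$, of the skew matrices, and of the traceless symmetric matrices.

All these actions extend to $O(k)$. Under the extension, a sign change $s\in\{\pm1\}^5$ of the first five coordinates acts as a polynomial of degree at most 2 in $s$. The 16 monomials of degree at most 2 restrict to distinct characters of the even subgroup, which has order 16. Fourier inversion therefore expresses a coordinate reflection as a combination of even sign changes, with coefficients of total modulus at most 4. So it suffices to find operators in $2\operatorname{conv}(\pm O(k))$.

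Group the copies of $\mathbf R^k$ into $O(\beta)$ arrays of size $k\times q$, $q\le k$. Each is a free band, because every contraction is an average of orthogonal matrices. Each copy of $\mathbf R$ is a band by itself.

In a space of symmetric or skew matrices $X$, take as arrays the blocks $\sqrt2\,X_{I_1\times I_2}$, with one band per level. The subgroup $\prod_IO(I_1)$, with $I$ at that level, acts on them by independent left multiplications. So the band is free. What remains is the diagonal of a traceless symmetric matrix. This is a copy of $\mathbf R^k_0$ under permutation matrices, and the Haar construction applies. ■

**Lemma 11** *Let $b\ge1$, and suppose the components in Lemma 8 satisfy $\sum w_i\ge m/b$. Then some $G$-invariant subspace $E\subset V$, with $\dim E\gtrsim m/(b\ell^2)$, has an array system partitioned into at most $(2b\ell)^C$ free bands. The system is scalar if all the components are finite.*

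**Proof.** Put $\beta=2b\log_2m$, and retain $Q_i$ if $m_i\le\beta w_i$. By (8), the other components have total weight at most $m/(2b)$. From now on, indices refer to retained components.

The space $E=\sum V_i$ is $G$-invariant. By (7) and (8),
$$\dim E\ge\frac{\sum m_i}{\log_2m}\gtrsim\frac{\sum w_i}{\ell^2}\gtrsim\frac m{b\ell^2}.$$

Call $i\ne j$ adjacent if $P_iP_j\ne0$. By (7), $m_i\le Kd_i^2$ with $K=C\beta\ell$. For adjacent indices, $d_id_j\le m_j\le Kd_j^2$, so $d_j\ge d_i/K$. Hence
$$\operatorname{tr}P_iP_j\ge d_i^2/K\ge m_i/K^2 .$$
But $\sum_j\operatorname{tr}P_iP_j\le m_i\log_2m$. So each index has at most $K^2\log_2m$ neighbors. We can therefore color the indices with at most $1+K^2\log_2m$ colors, so that spaces $V_i$ of the same color are orthogonal.

Let $W_i$ be the range of $P_i\prod_{j<i}(I-P_j)$. These spaces are invariant under every component, and $E$ is their orthogonal sum. Apply Lemma 10 to each pair $(Q_i,W_i)$. For each color and each $\alpha$, merge the $\alpha$-th bands of all the $W_i$ of that color. We check that a merged band is free.

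Given contractions, Lemma 10 provides $M_i\in8\operatorname{conv}(\pm Q_i)$. The average of $Q_i$ vanishes on $V_i$. So on $V_i$ we can write $M_i=8(M_i^+-M_i^-)$ with $M_i^\pm\in\operatorname{conv}(Q_i)$. The other components of the same color act trivially on $V_i$. Hence
$$M=8\Big(\prod_iM_i^+-\prod_iM_i^-\Big)\in16\operatorname{conv}(G)$$
agrees with $M_i$ on $W_i$ and preserves $W_i^\perp$, for each $i$ of that color. ■

**Proof of Theorem 4(ii).** Put $a=a(G)$, and let $V$ be invariant, of dimension $m$. If $m<2a$, cover $V$ by bands of one vector each.

Otherwise (4) gives $h(V)\ge m/(8a^2)$. By Lemma 8, the hypothesis of Lemma 9 or of Lemma 11 holds with $b=Ca^2\ell^2$. Thus, with $L=(2a\ell)^C$, some invariant $E\subset V$ of dimension at least $m/L$ is covered by at most $L$ bands that are free for $G|_V$. They are also free for $G$, because $V$ and $V^\perp$ are invariant.

Start with $V=\mathbf R^n$, and repeat on the orthogonal complement of $E$ in $V$. The process ends after $O(L\ell)$ steps, with $O(L^2\ell+a)$ bands in all. If the identity component of $G$ is abelian, the same is true of every $G|_V$, so all the arrays are scalar. ■

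## 9 A Threshold Rule without Coordinates

There is also an estimator built directly from the group. It has a better dependence on $a(G)$, and it does not require convex classes. Its analysis does not use the classification of simple groups.

Let $\|\cdot\|_G^*$ be the dual norm, and set
$$\lambda=\mathbf E\|z\|_G^*+3\sqrt\ell,\qquad\hat\theta_G=\arg\min_x\ \tfrac12|y-x|^2+\lambda\|x\|_G .$$
For sign changes this is soft thresholding. For signed permutations the penalty is a sorted $\ell^1$ norm, as in SLOPE [3]. For $O(k)\times O(k)$ it is a weighted sum of singular values.

**Theorem 12** *Let $\Theta$ be compact, star-shaped, $G$-invariant, and contained in the ball of radius $\rho$ about 0. Then*
$$\sup_{\theta\in\Theta}R(\hat\theta_G,\theta)\lesssim a(G)^2\,\ell^4\log(2+\rho)\,(1+R^*(\Theta)).$$

By Lemma 2, $a(G)$ may be replaced by $\Lambda(G)$. The proof rests on two lemmas. The first bounds the threshold.

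**Lemma 13** $\mathbf E\|z\|_G^*\lesssim a(G)\ell^2$.

**Proof.** We use the theorem of Figiel, Tomczak-Jaegermann and Pisier [9, 20]; see also [2, Section 7.1]. For any norm on an $m$-dimensional Euclidean space, there is a positive definite $T$ with
$$\mathbf E\|Tz\|\le m,\qquad\mathbf E\|T^{-1}z\|^*\lesssim\log(2m).$$
By uniqueness of the extremal ellipsoid defining it, $T$ can be taken to commute with all orthogonal isometries of the norm.

Let $V$ be invariant, of dimension $m$. By Jensen's inequality, projection on $V$ does not increase $\|\cdot\|_G$. So the dual of the restricted norm is the restriction of the dual norm.

Apply the theorem in $V$, and write $a=a(G)$. Let $E$ be the span of the eigenvectors of $T$ with eigenvalues above $2a$, and let $E'$ be its complement in $V$. Both are invariant. Comparison of Gaussian covariances gives
$$2\dim E\le2a\,\mathbf E\|z_E\|_G\le\mathbf E\|Tz_V\|_G\le m,$$
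$$\mathbf E\|z_{E'}\|_G^*\le2a\,\mathbf E\|T^{-1}z_V\|_G^*\lesssim a\ell.$$
Start with $V=\mathbf R^n$, repeat in $E$, and add the $O(\ell)$ resulting bounds. ■

The second lemma replaces the additivity of the $\ell^1$ norm on disjoint supports.

**Lemma 14** *Suppose $G\theta$ is covered by at most $e^k$ balls of radius $t$, where $k\ge1$. Then there is $\theta'$ with $|\theta'-\theta|\le2t$ such that, for all $v$,*
$$\|\theta'+v\|_G\ge\|\theta'\|_G+\|v\|_G-C\sqrt k\,(|v|+t).$$

**Proof.** Let $H=\{g\in G:|g\theta-\theta|\le2t\}$. For each ball meeting the orbit, choose $g_i$ with $g_i\theta$ in that ball. Then $G=\bigcup g_iH$, so $H$ has Haar measure at least $e^{-k}$. Let $\theta'$ be the average of $g\theta$ over $H$, and put
$$\Omega=\max_i\max_{g\in H}|\langle g_i(g\theta'-\theta),z\rangle| .$$

For $g\in H$, the vector $g\theta'-\theta$ is the average of $x\theta-\theta$ over $x\in gH$. Also $gH\subset H'=\{x:|x\theta-\theta|\le4t\}$. By Jensen's inequality, for $s>0$,
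$$\mathbf Ee^{s\Omega}\le e^k\sum_{i,\pm}\int_{H'}\mathbf Ee^{\pm s\langle g_i(x\theta-\theta),z\rangle}\,dx\le2e^{2k+8s^2t^2}.$$
Hence $\mathbf E\Omega\lesssim t\sqrt k$.

Put $Y_i=\langle g_i\theta,z\rangle$ and $X_i=\max_{g\in H}\langle g_igv,z\rangle$. Then
$$\|\theta'+v\|_G\ge\mathbf E\max Y_i+\mathbf E\min X_i-\mathbf E\Omega,\qquad\|\theta'\|_G\le\mathbf E\max Y_i+\mathbf E\Omega .$$
The $X_i$ have a common mean, and each is a $|v|$-Lipschitz function of $z$. Gaussian concentration gives
$$\|v\|_G=\mathbf E\max X_i\le\mathbf E\min X_i+2|v|\sqrt{2k}.$$
The lemma follows from these three inequalities. ■

**Proof of Theorem 12.** Put $R=1+R^*(\Theta)$ and let $\theta\in\Theta$. By Lemma 6, Lemma 14 applies with $t=4\sqrt R$ and $k=CR\log(2+\rho)$.

Let $v=\hat\theta_G-\theta'$. The residual $y-\hat\theta_G$ is a subgradient of $\lambda\|\cdot\|_G$ at $\hat\theta_G$, so
$$|v|^2\le\langle\theta-\theta',v\rangle+\langle z,v\rangle+\lambda\big(\|\theta'\|_G-\|\theta'+v\|_G\big).$$
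If $\|z\|_G^*\le\lambda$, Lemma 14 bounds the right side by $2t|v|+C\lambda\sqrt k(|v|+t)$. In that case $|\hat\theta_G-\theta|^2\lesssim t^2+\lambda^2k$.

The dual norm is $\sqrt{\pi/2}$-Lipschitz, so the event $\|z\|_G^*>\lambda$ has probability at most $n^{-2}$. Since always $|y-\hat\theta_G|\le\lambda\sqrt n$, this event adds $O(\lambda^2)$ to the risk. Finally, $\lambda\lesssim a(G)\ell^2$ by Lemma 13. ■

## 10 When Symmetry Is Not Enough

Many familiar groups have no universal estimator. For finite $G$ we have $\|\theta\|_G\le|\theta|\sqrt{2\log|G|}$, so Lemma 2 gives
$$\Lambda(G)\gtrsim\sqrt{n/\log|G|}.$$
For cyclic translations, together with $-I$, the price is at least $c\sqrt{n/\log n}$. For relabelings of a weighted graph on $k$ vertices, it is at least $c\sqrt{k/\log k}$.

The group $O(k)^3$, acting on $k\times k\times k$ tensors, has $h\lesssim k^2\log k$. By (4), its price is also at least $c\sqrt{k/\log k}$. So no estimator, at any computational cost, does for tensors of order three what singular value thresholding does for matrices.

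Matrices cannot be omitted from Theorem 4. Let $O(k)\times O(k)$ act on $k\times k$ matrices, so that $n=k^2$ and $u(G)=1$. Let $\Theta$ be the nuclear norm ball of radius $k$. As in Lemma 2,
$$R^*(\Theta)\le k\,\mathbf E\|z\|_{\rm op}\le2k^{3/2}.$$
This class contains $\xi\eta^T$ for independent random sign vectors $\xi,\eta$. In any orthonormal basis, each coefficient of $\xi\eta^T$ has second moment 1 and fourth moment at most 9. The Paley–Zygmund inequality gives $e^*(\Theta)\gtrsim k^2$. So in every basis $e^*$ exceeds the minimax risk by a factor $cn^{1/4}$.

## 11 Discussion

### 11.1 Theoretical Implications

Theorem 4 reduces the search for a universal estimator to the calculation of $a(G)$. If this number is large, every estimator fails on some class. If it is small, a basis or array system exists, whether or not one was visible in the definition of the group.

Some logarithmic loss is unavoidable, since sign changes have $a(G)=\pi/2$ and $\Lambda(G)\asymp\ell$ [7]. We have not tried to optimize the exponent $C$. Unconditionality is proved for the projection on each band, and we make no claim for the whole class. The results are finite-dimensional, with constants uniform in $n$ and $G$.

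### 11.2 Practical Implications

Invariant classes can have strong dependence among their coordinates. The theorem says that a method which is near-optimal for *all* classes with a given symmetry gains little, in worst-case risk, over thresholding in the right coordinates. Large gains must come from knowledge of the particular class. We do not address the cost of finding those coordinates or of evaluating $\|\cdot\|_G$.

### 11.3 Relation to Other Work

The sufficiency of unconditionality is due to Donoho [5], building on [7, 8]. Theorem 4(i) adapts that argument. Other particular symmetries have been studied separately: singular value thresholding in [6, 11], SLOPE in [3, 23], and balls of symmetric norms in [17]. Neykov [16] determines the minimax rate of each bounded convex class, using an estimator that depends on the class. We know of no earlier characterization of the groups for which one estimator serves all classes.

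The norm $\|\cdot\|_G$ is a version of the norm used by Marcus and Pisier for random Fourier series [14]. For abelian groups, the passage from entropy to dissociated sets belongs to the theory of Sidon sets [19], and (11) is classical. The chain of subgroups in Lemma 8 follows the usual analysis behind quantitative forms of Jordan's theorem [4]. Green [10] used such structure to bound the widths of finite transitive sets. Lemma 14 plays the role of the decomposability assumption of [15], but it is proved from the entropy of an orbit and holds for every compact group.
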